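\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mC}{\bm{C}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mR}{\bm{R}}
\newcommand{\mS}{\bm{S}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mPhi}{\bm{\Phi}}
\newcommand{\mPsi}{\bm{\Psi}}
\newcommand{\hG}{\widehat{\bm{G}}}
\newcommand{\hR}{\widehat{\bm{R}}}
\newcommand{\hB}{\widehat{\bm{B}}}
\newcommand{\hz}{\widehat{\bm{z}}}
\newcommand{\us}{\bm{s}}
\newcommand{\ue}{\bm{e}}
\newcommand{\ud}{\bm{d}}
\newcommand{\uz}{\bm{z}}
\newcommand{\ul}{\bm{\lambda}}
\newcommand{\aISR}{\overline{\mathrm{ISR}}}

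\begin{document}

\title{A Symmetry Proof of the Universal Asymptotic ISR of Gaussian
Quasi-Maximum Likelihood Independent Vector Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gaussian Quasi-Maximum Likelihood (QML) separation treats the sources as
Gaussian with guessed covariances, whatever their true distributions. For
Independent Vector Analysis (IVA), Weiss, Cheema, Haardt and Yeredor showed
that its asymptotic Interference-to-Source Ratio (ISR) is determined by the
true and the presumed covariances alone. Their proof computes the derivatives
of the estimate entry by entry. We give a proof in which no derivative is
computed. A change of sign shows that diagonal target-matrices have a diagonal
solution. To first order, the leakage between sources is therefore driven only
by products of two independent sources, whose covariances involve only second
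moments. The same fact bounds the remainder, which the original analysis
neglects, under the same hypotheses. Two examples show that the invertible
Jacobian and the small-errors reading of the ISR, both used in the original
analysis, cannot be dropped.
\end{abstract}

\section{Introduction}
In Blind Source Separation (BSS) one observes mixtures of unknown signals and
tries to undo the mixing \cite{handbook}. Independent Component Analysis (ICA)
does so for one dataset of independent sources. Independent Vector Analysis
(IVA) \cite{kim,anderson} treats several datasets together, and lets each source
depend on its counterparts in the other datasets. In both cases, the leakage
that remains after separation is measured by the Interference-to-Source Ratio
(ISR).

For Gaussian sources with known covariances, the likelihood equations of IVA
are the extended ``Sequentially Drilled'' Joint Congruence (SeDJoCo) equations
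\cite{sedjoco}. The Gaussian Quasi-Maximum Likelihood Estimate (QMLE) solves
these equations with presumed covariances, whether or not the sources are
Gaussian. The data enter through quadratic forms, called target-matrices, whose
fluctuations depend on fourth-order cumulants. Nevertheless, Weiss
\textit{et al.} \cite[Theorem~1]{weiss} showed that the asymptotic ISR depends
on the sources only through their Second-Order Statistics (SOS). Their proof
differentiates the equations entry by entry and assembles the derivatives into
a large linear system. It then solves this system case by case, and evaluates
the covariance of the target-matrices in five further cases.

The phenomenon is also known in related settings. Pham and Garat \cite{pham}
analyzed QML for one dataset by linearizing the equations for each pair of
sources. Lahat and Jutten \cite{lahat} derived the error of Gaussian joint
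subspace separation of temporally white sources, and observed that it remains
valid for non-Gaussian data. See also \cite{miettinen} for joint
diagonalization of autocovariances, and \cite{bi} for covariance-based ICA in
several environments. The fact that products of independent sources have
covariances determined by SOS is common to this literature, and we use it too.

What we replace is the calculation showing that only such products matter. Our
tool is a change of sign. It is a standard way to show that an equivariant
scatter matrix is diagonal; see, e.g., Nordhausen and Tyler
\cite[Section~3]{nordhausen}. There it acts on the distribution, and requires
symmetric sources. Here it acts on deterministic equations, so the sources may
be skewed. The paper offers the following:
\begin{itemize}
\item A short proof of the theorem of \cite{weiss}: It consists of
Lemma~\ref{lem:diag} and the two paragraphs after Theorem~\ref{thm:main}.
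No Jacobian is evaluated and no linear system is solved.
\item Arbitrary limiting scales: The expansion in \cite{weiss} is made at the
identity, which need not solve the limiting equations when the presumed
covariances are wrong. Our argument applies unchanged at any regular diagonal
solution.
\item A bound on the remainder: The first-order expression gives the actual
mean square leakage in the small-errors regime, up to $o(1/T)$ for $T$ samples.
\end{itemize}
No result of \cite{weiss} is used.

Section~\ref{sec:problem} sets up the model and the hypotheses.
Section~\ref{sec:analysis} proves the theorem and then records a closed form.
Section~\ref{sec:examples} contains the two examples, and
Section~\ref{sec:conclusion} concludes. The remainder is treated in
Appendices~\ref{app:moments} and~\ref{app:remainder}.

\subsection{Notations and Preliminaries}
Vectors and matrices are bold, $\ue_k$ is the $k$-th standard basis vector,
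and $(\cdot)^{\tp}$ is the transpose. A finite set of matrices is identified
with the vector of all its entries, and $\|\cdot\|$ is the Euclidean norm of
that vector. The set is called \emph{diagonal} if each of its matrices is
diagonal. The letter $c$ stands for constants that do not depend on $T$.

\section{Problem Formulation and the Separating Solution}\label{sec:problem}
\subsection{The IVA Model and the Quasi-Likelihood Equations}
We observe
\begin{equation}\label{eq:model}
\bm{X}^{(m)}=\bm{A}^{(m)}\mS^{(m)}\in\Rset^{K\times T},\qquad m=1,\ldots,M,
\end{equation}
where each $\bm{A}^{(m)}$ is an invertible $K\times K$ matrix and the $k$-th
row of $\mS^{(m)}$ is the source $\us_k^{(m)\tp}$. Stacking
$\us_k^{(1)},\ldots,\us_k^{(M)}$ gives the Source Component Vector (SCV)
$\bar\us_k$. The $K$ SCVs have zero mean and are mutually independent. The
covariance $\bar\mC_k$ of $\bar\us_k$ has blocks
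$\mC_k^{(m,\ell)}=E[\us_k^{(m)}\us_k^{(\ell)\tp}]$. The numbers $K$ and $M$
are fixed, and $T\to\infty$.

Let $\bar\mP_k$ be the presumed inverse of $\bar\mC_k$, with $T\times T$
blocks $\mP_k^{(m,\ell)}$. It is deterministic, and need not bear any relation
to $\bar\mC_k$. The QMLE $\{\hB^{(m)}\}$ of the demixing matrices solves
\begin{equation*}
\frac1T\sum_{\ell=1}^M\hB^{(m)}\bm{X}^{(m)}\mP_k^{(m,\ell)}
\bm{X}^{(\ell)\tp}\hB^{(\ell)\tp}\ue_k=\ue_k
\end{equation*}
for all $k,m$. As usual, we remove the mixing matrices by setting
\begin{equation}\label{eq:R}
\hG^{(m)}\triangleq\hB^{(m)}\bm{A}^{(m)},\quad
\hR_k^{(m,\ell)}\triangleq\frac1T\mS^{(m)}\mP_k^{(m,\ell)}\mS^{(\ell)\tp}.
\end{equation}
For sets $\mG=\{\mG^{(m)}\}$ and $\mR=\{\mR_k^{(m,\ell)}\}$ of $K\times K$
matrices, let $\bm{F}(\mG,\mR)$ consist of the vectors
\begin{equation}\label{eq:F}
\bm{F}_k^{(m)}\triangleq\sum_{\ell=1}^M
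\mG^{(m)}\mR_k^{(m,\ell)}\mG^{(\ell)\tp}\ue_k-\ue_k .
\end{equation}
The quasi-likelihood equations then read $\bm{F}(\hG,\hR)=\bm{0}$.

We write $\mR=(\ud,\uz)$, where $\ud$ lists the diagonal entries of all the
matrices in $\mR$, and $\uz$ lists their off-diagonal entries. Thus the
entries of $\hz$ are
\begin{equation}\label{eq:z}
\frac1T\,\us_p^{(m)\tp}\mP_k^{(m,\ell)}\us_q^{(\ell)},\qquad p\neq q.
\end{equation}

\subsection{Properties of the Targets and of the Solution}
The theorem of \cite{weiss} is stated under three conditions, required for all
indices. The constants $\rho,\varrho,\alpha,\beta>0$ do not depend on $T$.
\begin{enumerate}
\item The limits
$\phi_{kp}^{(m,\ell)}\triangleq\lim_{T\to\infty}\frac1T
\Tr\big(\mP_k^{(m,\ell)}\mC_p^{(\ell,m)}\big)$ exist and are finite.
\item The $(t_1,t_2)$ entries of $\mC_k^{(m,\ell)}$ and $\mP_k^{(m,\ell)}$
are at most $\rho^2e^{-\alpha|t_1-t_2|}$ in absolute value.
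\item The joint cumulant of any four samples of one SCV, taken at times
$t_1,\ldots,t_4$, is at most $\varrho^4\exp(-\beta\sum_{a<b}|t_a-t_b|)$ in
absolute value.
\end{enumerate}
Let $\mPhi$ be the diagonal set with
$\mPhi_k^{(m,\ell)}\triangleq
\diag(\phi_{k1}^{(m,\ell)},\ldots,\phi_{kK}^{(m,\ell)})$.

\begin{lem}[Moments of the target-matrices]\label{lem:moments}
Under Conditions 1--3, $E\|\hR-\mPhi\|^2\to0$ and $E\|\hz\|^4=O(T^{-2})$.
\end{lem}
\begin{IEEEproof}
See Appendix~\ref{app:moments}.
\end{IEEEproof}

The equations have several solutions. As in \cite{weiss}, the subject of the
analysis is a solution close to perfect separation.

\begin{asm}[Regular separating solution]\label{asm:reg}
The set $\mG_o$ is diagonal, $\bm{F}(\mG_o,\mPhi)=\bm{0}$, and the Jacobian
$\mH\triangleq\partial\bm{F}/\partial\mG$ at $(\mG_o,\mPhi)$ is invertible.
\end{asm}

This is the standing assumption of \cite{weiss}, whose proof takes $\mG_o$ to
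be the identity and inverts this Jacobian \cite[Eq.~(29)]{weiss}.
Appendix~\ref{app:reg} shows that invertibility is also implied by the
smoothness of the estimate postulated there, and discusses the existence and
uniqueness of $\mG_o$. Section~\ref{sec:ex1} shows that the theorem fails
without invertibility.

Write $\mG_o^{(m)}=\diag(g_1^{(m)},\ldots,g_K^{(m)})$. For a diagonal set, the
equation $\bm{F}(\mG_o,\mPhi)=\bm{0}$ says
\begin{equation}\label{eq:scale}
g_k^{(m)}\sum_{\ell=1}^M\phi_{kk}^{(m,\ell)}g_k^{(\ell)}=1
\qquad\text{for all }k,m,
\end{equation}
so no $g_k^{(m)}$ is zero.

The map $\bm{F}$ is polynomial. By the implicit function theorem, there are an
open ball $U$ centered at $\mG_o$ and a closed ball $V$ centered at $\mPhi$
with the following property. For each $\mR\in V$, the equation
$\bm{F}(\mG,\mR)=\bm{0}$ has \emph{exactly one} solution $\mG=f(\mR)$ in $U$,
and $f$ is smooth on a neighborhood of $V$. We take $U$ so small that no
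diagonal entry vanishes on it.

By Lemma~\ref{lem:moments}, $\Pr(\hR\in V)\to1$, and $f(\hR)$ tends to $\mG_o$
in probability. From now on, $\hG$ is any solution that tends to $\mG_o$ in
probability. The \emph{small-errors event}
\begin{equation*}
\mathcal{E}_T\triangleq\{\hR\in V,\ \hG\in U\}
\end{equation*}
then has probability tending to one, and on it $\hG=f(\hR)$.

\section{Analytical Performance Analysis by Symmetry}\label{sec:analysis}
\subsection{Diagonal Targets Have a Diagonal Solution}
\begin{lem}\label{lem:diag}
If $\mR\in V$ is diagonal, then $f(\mR)$ is diagonal.
\end{lem}
\begin{IEEEproof}
Let $\mG=f(\mR)$, fix $i$, and let $\mJ=\bm{I}-2\ue_i\ue_i^{\tp}$. Since
$\mJ\mR_k^{(m,\ell)}\mJ=\mR_k^{(m,\ell)}$ and $\mJ\ue_k=J_{kk}\ue_k$,
\begin{equation*}
\sum_{\ell}(\mJ\mG^{(m)}\mJ)\,\mR_k^{(m,\ell)}\,(\mJ\mG^{(\ell)}\mJ)^{\tp}\ue_k
=J_{kk}\mJ\ue_k=\ue_k .
\end{equation*}
Hence $\{\mJ\mG^{(m)}\mJ\}$ is also a solution. It lies in $U$, because
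conjugation by $\mJ$ is an isometry that fixes $\mG_o$. By uniqueness it
equals $\mG$, so $-G_{ij}^{(m)}=G_{ij}^{(m)}$ for every $j\neq i$.
\end{IEEEproof}

\subsection{The Resulting ISR}
Fix $m$ and $i\neq j$. The ISR is defined in \cite[Eq.~(37)]{weiss} as
\begin{equation}\label{eq:isr}
\mathrm{ISR}_{ij}^{(m)}\triangleq
\kappa\,E\Big[\big(\widehat G_{ij}^{(m)}/\widehat G_{ii}^{(m)}\big)^2\Big],
\quad
\kappa\triangleq\frac{\Tr\mC_j^{(m,m)}}{\Tr\mC_i^{(m,m)}} .
\end{equation}
On $\mathcal{E}_T$, the ratio inside the expectation is $h(\hR)$, where
\begin{equation*}
h(\mR)\triangleq f_{ij}^{(m)}(\mR)\big/f_{ii}^{(m)}(\mR),\qquad h(\mPhi)=0 .
\end{equation*}
The \emph{asymptotic ISR} of \cite[Section~III-C]{weiss} is obtained by
replacing this ratio with its first-order term:
\begin{equation}\label{eq:aisr}
\aISR_{ij}^{(m)}\triangleq
\kappa\,E\Big[\big(\nabla h(\mPhi)^{\tp}(\hR-\mPhi)\big)^2\Big].
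\end{equation}
Part (a) below is the theorem of \cite{weiss}. Part (b) justifies the
replacement.

\begin{thm}[Universal asymptotic ISR]\label{thm:main}
Consider model \eqref{eq:model} under Conditions 1--3 and
Assumption~\ref{asm:reg}.
\begin{enumerate}
\item[(a)] The asymptotic ISR depends only on $\{\mC_k^{(m,\ell)}\}$ and
$\{\mP_k^{(m,\ell)}\}$. That is, two models that share these matrices have the
same regular separating solutions $\mG_o$, and at each of them the same
$\aISR_{ij}^{(m)}$, for every $T$.
\item[(b)] As $T\to\infty$,
\begin{equation*}
E\Big[\big(\widehat G_{ij}^{(m)}/\widehat G_{ii}^{(m)}\big)^2
\,\Big|\,\mathcal{E}_T\Big]=\kappa^{-1}\,\aISR_{ij}^{(m)}+o(1/T).
\end{equation*}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:diag}, $h(\ud,\bm{0})=0$ whenever $(\ud,\bm{0})\in V$. Hence
$\nabla_{\ud}h(\mPhi)=\bm{0}$. With $\ul\triangleq\nabla_{\uz}h(\mPhi)$, the
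first-order term is $\ul^{\tp}\hz$, and
\begin{equation}\label{eq:main}
\aISR_{ij}^{(m)}=\kappa\,\ul^{\tp}E\big[\hz\hz^{\tp}\big]\ul .
\end{equation}

The possible $\mG_o$, and the vector $\ul$ at each of them, are determined by
the fixed polynomial map $\bm{F}$ and by $\mPhi$. Both $\mPhi$ and $\kappa$
are defined in terms of the $\mC$'s and $\mP$'s. Finally, by \eqref{eq:z},
each entry of $E[\hz\hz^{\tp}]$ is a combination, with coefficients given by
the $\mP$'s, of expectations of products of four samples. These samples come
from SCVs $p,q,p',q'$ with $p\neq q$ and $p'\neq q'$, so no SCV occurs more
than twice. By independence, each expectation factors into means, which are
zero, and entries of the $\mC$'s. This proves (a).

Part (b) is proved in Appendix~\ref{app:remainder}.
\end{IEEEproof}

The identity $\nabla_{\ud}h(\mPhi)=\bm{0}$ is the fact for which the linear
system is solved in \cite[Appendix~C]{weiss}.\footnote{As printed there, the
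derivatives of the off-diagonal entries of the solution are said to vanish
with respect to all entries of the targets. This holds, and is needed, only
with respect to the diagonal entries.}

\subsection{A Closed Form}\label{sec:closed}
The proof did not need the value of $\ul$. For numerical prediction it can be
found by the pairwise linearization of \cite{pham}, as follows.

Let $\mPsi_{kp}$ be the $M\times M$ matrix $[\phi_{kp}^{(m,\ell)}]_{m,\ell}$,
and let $\bm{D}_k=\diag(g_k^{(1)},\ldots,g_k^{(M)})$. Let $u_{ij}[m]$ be the
first-order term of $\widehat G_{ij}^{(m)}$, and put
$w_{ij}[m]=\sum_\ell\widehat R_{i,ji}^{(m,\ell)}g_i^{(\ell)}$. Linearizing the
$j$-th entry of $\bm{F}_i^{(m)}$, using \eqref{eq:scale} and dividing by
$g_j^{(m)}$ gives
\begin{equation*}
\sum_\ell\phi_{ij}^{(m,\ell)}u_{ij}[\ell]
+\frac{u_{ji}[m]}{g_i^{(m)}g_j^{(m)}}=-w_{ij}[m].
\end{equation*}
Together with the same equations for $i$ and $j$ exchanged, this is a system
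for $(\bm{u}_{ij},\bm{u}_{ji})$ with matrix
\begin{equation*}
\mH_{ij}\triangleq\begin{bmatrix}
\mPsi_{ij}&(\bm{D}_i\bm{D}_j)^{-1}\\
(\bm{D}_i\bm{D}_j)^{-1}&\mPsi_{ji}\end{bmatrix}.
\end{equation*}
The $k$-th entries of the $\bm{F}_k^{(m)}$ similarly give the matrix
$\mPsi_{kk}+\bm{D}_k^{-2}$. Up to ordering and row scaling, $\mH$ is block
diagonal with these blocks, so each of them is invertible.

Let $[\bm{a}^{\tp}\ \bm{b}^{\tp}]$ be the $m$-th row of $\mH_{ij}^{-1}$. Then
$u_{ij}[m]=-\bar\us_j^{\tp}\bm{W}\bar\us_i/T$, where $\bm{W}$ has blocks
\begin{equation*}
\bm{W}^{(n,\ell)}=a[n]\,g_i^{(\ell)}\mP_i^{(n,\ell)}
+b[\ell]\,g_j^{(n)}\mP_j^{(\ell,n)\tp}.
\end{equation*}
Since $\ul^{\tp}\hz=u_{ij}[m]/g_i^{(m)}$, we obtain
\begin{equation*}
\aISR_{ij}^{(m)}=\frac{\kappa}{\big(Tg_i^{(m)}\big)^2}
\Tr\big(\bm{W}\bar\mC_i\bm{W}^{\tp}\bar\mC_j\big).
\end{equation*}

\section{Analytical Examples}\label{sec:examples}
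The two examples concern the formulation of the theorem and are not used in
its proof. In both, $M=1$, $K=2$ and $\bm{A}=\bm{I}$, and we drop the dataset
indices.

\subsection{A Singular Jacobian}\label{sec:ex1}
Let $T$ be a multiple of $4$, let all samples be independent, and take the
following matrices, whose diagonals have period $4$:
\begin{align*}
\mC_1&=\diag(1,1,3,3,\ldots),&\mP_1&=\bm{I},\\
\mC_2&=\diag(3,3,1,1,\ldots),&\mP_2&=\diag(1,3,1,3,\ldots).
\end{align*}
Here $\mPhi_1=2\bm{I}$ and $\mPhi_2=4\bm{I}$, so $\mH_{12}$ is singular,
although $\mC_1$ and $\mC_2$ are not proportional.

Every solution $\hG$ diagonalizes both $\hR_1$ and $\hR_2$ by congruence. Its
rows are therefore eigenvectors of $\hR_1^{-1}\bm{N}$, where
\begin{equation*}
\bm{N}=\sqrt T(\hR_2-2\hR_1)=T^{-1/2}\sum_t(-1)^t\us[t]\us[t]^{\tp}
\end{equation*}
and $\us[t]$ is the $t$-th column of $\mS$. Conversely, suitably scaled
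eigenvectors give a solution in either order. We compare two distributions,
both of which satisfy Conditions 1--3.

Suppose that each sample is its standard deviation times a fair random sign.
Then both diagonal entries of $\hR_1$ equal $2$, and both diagonal entries of
$\bm{N}$ vanish. With probability tending to one, $N_{12}\neq0$, and the
eigenvectors are proportional to $(1,\pm1)$. Every solution then has
$(\widehat G_{12}/\widehat G_{11})^2=1$.

Suppose instead that the samples are Gaussian. Then $\hR_1\to2\bm{I}$ in
probability, and the three distinct entries of $\bm{N}$ converge in law to
independent nondegenerate Gaussian variables. The limiting eigenvectors are
orthogonal, and their angle has a continuous law. For the better ordering,
$(\widehat G_{12}/\widehat G_{11})^2$ converges in law to a variable with
values in $(0,1)$. Thus Conditions 1--3 alone do not give universality.

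\subsection{The Unconditional Expectation}
Let the sources be Gaussian with nonsingular covariances, so that $\mS$ has a
positive continuous density $p$. Select a solution by any measurable rule that
is equivariant up to the signs of the rows. Let $\theta(\mS)$ be the angle of
the first row of $\hG$, modulo $\pi$. Multiplying $\mS$ by the rotation
$\bm{O}_\psi$ preserves Lebesgue measure and adds $\psi$ to $\theta$. Hence
$E[(\widehat G_{12}/\widehat G_{11})^2]$ equals
\begin{equation*}
\frac1{2\pi}\int\!\!\int_0^{2\pi}p(\bm{O}_\psi\mS)
\tan^2\big(\theta(\mS)+\psi\big)\,d\psi\,d\mS=\infty ,
\end{equation*}
because the inner integral diverges for every $\mS$. Taken literally,
\eqref{eq:isr} is then infinite for every $T\ge2$. It has to be read in a
small-errors sense, as it is in \cite{weiss} and in Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}
The fourth-order cumulants of the sources affect only the covariance of the
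diagonal entries of the target-matrices. By a sign symmetry, perturbing these
entries alone rescales the separated sources and does not mix them. This
proves that the asymptotic ISR of the Gaussian QMLE depends on the sources
only through their SOS, and it also bounds the error of the first-order
expression. As in \cite{weiss}, the result concerns the solution near perfect
separation. It does not say which solution a given algorithm will find.

\appendices
\section{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Stack all the source samples in one vector $\us$. Since $E[\us]=\bm{0}$,
\begin{multline*}
\operatorname{cov}(s_as_b,s_{a'}s_{b'})=E[s_as_{a'}]E[s_bs_{b'}]\\
+E[s_as_{b'}]E[s_bs_{a'}]+\cum(s_a,s_b,s_{a'},s_{b'}).
\end{multline*}
Covariances and cumulants that involve different SCVs vanish. By Conditions 2
and 3, the sum of the absolute values of this expression over $(a',b')$ is
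therefore at most $c$. The spectral norm of a matrix is at most the largest of
its absolute row and column sums. Applying this to the covariance matrix of
the products $s_as_b$ gives
\begin{equation}\label{eq:quad}
\Var(\us^{\tp}\bm{L}\us)\le c\|\bm{L}\|^2
\end{equation}
for every deterministic matrix $\bm{L}$. For the same reason,
$E[\us\us^{\tp}]$ and the $\mP_k^{(m,\ell)}$ have bounded spectral norms.

Each entry of $\hR$ is $\us^{\tp}\bm{L}\us$ with
$\|\bm{L}\|^2=T^{-2}\|\mP_k^{(m,\ell)}\|^2\le c/T$, so its variance tends to
zero. Also $E[\hR]\to\mPhi$, by independence and Condition 1. This is the
first claim.

Taking $\bm{L}=\bm{v}\bm{v}^{\tp}$ in \eqref{eq:quad} gives
$E[(\bm{v}^{\tp}\us)^4]\le c\|\bm{v}\|^4$ for every deterministic $\bm{v}$.
For $p\neq q$, condition on $\us_q^{(\ell)}$ and use this bound twice:
\begin{align*}
E\Big[\big(\us_p^{(m)\tp}\mP_k^{(m,\ell)}\us_q^{(\ell)}\big)^4\Big]
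&\le c\,E\big\|\mP_k^{(m,\ell)}\us_q^{(\ell)}\big\|^4\\
&\le c\,T\sum_{t=1}^TE\big[s_q^{(\ell)}[t]^4\big]\le c\,T^2 .
\end{align*}
Dividing by $T^4$ gives the second claim. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:remainder}
Let $\mR=(\ud,\uz)\in V$. The segment from $(\ud,\bm{0})$ to $\mR$ stays
within distance $\|\mR-\mPhi\|$ of $\mPhi$. Since $h(\ud,\bm{0})=0$ and
$\nabla h$ is Lipschitz on $V$, the mean value theorem gives
\begin{equation*}
|h(\mR)-\ul^{\tp}\uz|\le c\,\|\mR-\mPhi\|\,\|\uz\| .
\end{equation*}
On $\mathcal{E}_T$, put $Y=h(\hR)$ and $\eta=\|\hR-\mPhi\|$. Elsewhere, put
$Y=0$ and $\eta=1$. Then $|Y-\ul^{\tp}\hz|\le c\,\eta\|\hz\|$ everywhere.
The variable $\eta$ is uniformly bounded and tends to zero in probability, so
$E[\eta^4]\to0$. By Cauchy--Schwarz and Lemma~\ref{lem:moments},
\begin{equation*}
E\big[(Y-\ul^{\tp}\hz)^2\big]
\le c\,\big(E[\eta^4]\,E\|\hz\|^4\big)^{1/2}=o(1/T).
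\end{equation*}
Lemma~\ref{lem:moments} also gives $E[(\ul^{\tp}\hz)^2]=O(1/T)$. Hence
$E[Y^2]=E[(\ul^{\tp}\hz)^2]+o(1/T)$. Divide by $\Pr(\mathcal{E}_T)\to1$ and
use \eqref{eq:main}. \hfill$\blacksquare$

\section{Remarks on Assumption~\ref{asm:reg}}\label{app:reg}
\emph{Smoothness implies invertibility.} In \cite[Section~III-B]{weiss} the
solution is assumed to be an analytic function $f$ of the targets near their
limit. Suppose only that $f$ is differentiable at $\mPhi$, with
$f(\mPhi)=\mG_o$. Differentiating $\bm{F}(f(\mR),\mR)=\bm{0}$ gives
$\mH\,Df=-\partial\bm{F}/\partial\mR$. Adding a symmetric matrix $\bm{L}$ to
$\mR_k^{(m,m)}$ changes only $\bm{F}_k^{(m)}$. The change is
$g_k^{(m)}\mG_o^{(m)}\bm{L}\ue_k$, which can be any vector. Thus
$\partial\bm{F}/\partial\mR$ is onto, even when restricted to symmetric
perturbations, and the square matrix $\mH$ is invertible.

\emph{The limiting scales.} Whether \eqref{eq:scale} has a solution is left
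open in \cite{weiss}. It is a classical matrix scaling problem
\cite{marshall,oleary}, and we recall the argument. Let $\bar\mP_k$ be
symmetric and positive semidefinite, as an inverse covariance is. Then so is
$\mPsi_{kk}$, because $\bm{x}^{\tp}\mPsi_{kk}\bm{x}$ is the limit of
$E[\bm{y}^{\tp}\bar\mP_k\bm{y}]/T$, where $\bm{y}$ stacks the vectors
$x[m]\us_k^{(m)}$. The solutions of \eqref{eq:scale} are the stationary points
of
\begin{equation*}
\tfrac12\,\bm{x}^{\tp}\mPsi_{kk}\bm{x}-\sum_m\log|x[m]| .
\end{equation*}
This function is strictly convex on each open orthant, so $\mG_o$ is
determined by $\mPhi$ and by its signs.

If the eigenvalues of $\bar\mP_k$ and the powers $\Tr\mC_k^{(m,m)}/T$ stay
bounded away from zero, then $\mPsi_{kk}$ is positive definite. The function
then tends to $+\infty$ at infinity and at the boundary of each orthant, so
each sign pattern has exactly one solution. In this case
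Assumption~\ref{asm:reg} asks only that the matrices $\mH_{ij}$ of
Section~\ref{sec:closed} be invertible.

\begin{thebibliography}{99}
\bibitem{handbook} P.~Comon and C.~Jutten, Eds., \emph{Handbook of Blind Source
Separation}. Academic Press, 2010.

\bibitem{kim} T.~Kim, T.~Eltoft, and T.-W. Lee, ``Independent vector analysis:
An extension of ICA to multivariate components,'' in \emph{Proc. ICA}, 2006,
pp.~165--172.

\bibitem{anderson} M.~Anderson, G.-S. Fu, R.~Phlypo, and T.~Adal{\i},
``Independent vector analysis: Identification conditions and performance
bounds,'' \emph{IEEE Trans. Signal Process.}, vol.~62, 2014. arXiv:1303.7474.

\bibitem{sedjoco} A.~Weiss, A.~Yeredor, S.~A. Cheema, and M.~Haardt, ``The
extended `sequentially drilled' joint congruence transformation and its
application in Gaussian independent vector analysis,'' \emph{IEEE Trans. Signal
Process.}, vol.~65, 2017. arXiv:2008.13199.

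\bibitem{weiss} A.~Weiss, S.~A. Cheema, M.~Haardt, and A.~Yeredor,
``Performance analysis of the Gaussian quasi-maximum likelihood approach for
independent vector analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~66,
2018. Numbering follows arXiv:2008.13189.

\bibitem{pham} D.~T. Pham and P.~Garat, ``Blind separation of mixture of
independent sources through a quasi-maximum likelihood approach,'' \emph{IEEE
Trans. Signal Process.}, vol.~45, pp.~1712--1725, 1997.

\bibitem{lahat} D.~Lahat and C.~Jutten, ``Joint independent subspace analysis
using second-order statistics,'' \emph{IEEE Trans. Signal Process.}, vol.~64,
2016.

\bibitem{miettinen} J.~Miettinen, K.~Illner, K.~Nordhausen, H.~Oja,
S.~Taskinen, and F.~J. Theis, ``Separation of uncorrelated stationary time
series using autocovariance matrices,'' \emph{J. Time Ser. Anal.}, vol.~37,
2016. arXiv:1405.3388.

\bibitem{bi} Y.~Bi, Y.~Guo, J.~Cai, X.~Li, Z.~Li, and V.~D. Calhoun, ``From
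quadratic to linear sample complexity in multi-environment independent
component analysis'' (also titled ``Separation is a Riesz energy: How many
environments does ICA need?''), arXiv:2611.06228, 2026.

\bibitem{nordhausen} K.~Nordhausen and D.~E. Tyler, ``A cautionary note on
robust covariance plug-in methods,'' \emph{Biometrika}, vol.~102, 2015.
Numbering follows arXiv:1404.0860.

\bibitem{marshall} A.~W. Marshall and I.~Olkin, ``Scaling of matrices to
achieve specified row and column sums,'' \emph{Numer. Math.}, vol.~12,
pp.~83--90, 1968.

\bibitem{oleary} D.~P. O'Leary, ``Scaling symmetric positive definite matrices
to prescribed row sums,'' \emph{Linear Algebra Appl.}, vol.~370, pp.~185--191,
2003.
\end{thebibliography}

\end{document}
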